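\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\theta^\star}
\newcommand{\dC}{\rho^{\mathrm{Conv}}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assum}{A\hspace{-3pt}}

\title{On the Exact Order of Gaussian Approximation\\ for Online Linear Regression under Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the order of the convex distance between the last iterate of constant-stepsize least-squares SGD and its Gaussian limit, for every data distribution with a finite, non-degenerate design matrix and noise covariance. Summed over the stepsizes $\alpha$ and $2\alpha$, the stationary error is comparable to an explicit truncated-moment functional of one observation. One stepsize suffices in the classical regression model, and an example shows that it does not suffice in general. We obtain necessary and sufficient conditions for every rate $\alpha^\beta$. In particular, the known rates $\sqrt\alpha$ and $\sqrt{\log n/n}$ hold with three moments of the features in place of boundedness, no lower moment is enough, and no distribution has error $o(\alpha)$.
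\end{abstract}

\section{Introduction}

A confidence region built from an iterate of stochastic gradient descent (SGD) is only as reliable as the Gaussian approximation behind it. A Berry--Esseen inequality bounds the error of this approximation over a class of models. It does not tell us how large the error is in a given model, or which of the assumptions are needed. We answer both questions for the last iterate of online least squares with a constant stepsize.

Let $(X_k,Y_k)$ be independent copies of a pair $(X,Y)\in\R^d\times\R$ with law $\mathcal D$, and let $\ts$ solve the normal equations $\E[X(X^\top\ts-Y)]=0$. Starting from $\theta_0\in\R^d$, SGD computes
\[
\theta_k=\theta_{k-1}-\alpha X_k(X_k^\top\theta_{k-1}-Y_k).
\]
Put $\eps=X(X^\top\ts-Y)$, $\Phi=\E[XX^\top]$ and $\Sigma_\eps=\E[\eps\eps^\top]$. The rescaled error $Z_n=(\theta_n-\ts)/\sqrt\alpha$ is compared with
\[
\gamma=\cN(0,\Sigma),\qquad\text{where}\qquad \Phi\Sigma+\Sigma\Phi=\Sigma_\eps .
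\]
Let $\dC(\mu,\gamma)$ be the supremum of $|\mu(A)-\gamma(A)|$ over convex Borel sets $A$. We study
\[
\rho_n(\alpha)=\dC(\mathrm{Law}(Z_n),\gamma),\qquad \rho(\alpha)=\lim_{n\to\infty}\rho_n(\alpha).
\]

Sheshukova, Durmus, Khusainov and Samsonov \cite{SDKS} proved that $\rho(\alpha)=O(\sqrt\alpha)$ when $X$ is bounded and $\E\|\eps\|^3<\infty$. With a tuned stepsize they obtained $\rho_n=O(\sqrt{\log n/n})$. They indicate that boundedness can be replaced by a fourth-moment condition, and leave the treatment of moment assumptions for future work.

We find the order of $\rho(\alpha)$ assuming only that $\Phi$ and $\Sigma_\eps$ are finite and positive definite. The answer is simplest in the classical model, where the residual $r=Y-X^\top\ts$ is centered, independent of $X$, and has four moments. There
\begin{equation}\label{eq:classical}
\rho(\alpha)\asymp\frac1\alpha\E\log\bigl(1+\alpha^2\|X\|^4\bigr)
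+\sqrt\alpha\,|\E r^3|\sup_{\|t\|=1}\bigl|\E[(t^\top X)^3;\ \alpha\|X\|^2\le1]\bigr| .
\end{equation}
For a general model, possibly misspecified and heteroscedastic, Theorem~\ref{th:main} states that
\[
\rho(\alpha)+\rho(2\alpha)\asymp\delta(\alpha),
\]
with $\delta$ given explicitly in \eqref{eq:delta}. Together with two examples, this shows how far the bounds of \cite{SDKS} can be improved in fixed dimension.
\begin{itemize}
\item The rate $\sqrt\alpha$ holds if $X$ and $\eps$ have three moments, although the iterates may then have infinite variance. Conversely, this rate forces $\PP(\|X\|+\|\eps\|>x)=O(x^{-3})$. Corollary~\ref{cor:iff} gives a necessary and sufficient condition for each rate $\alpha^\beta$.
\item No distribution has $\rho(\alpha)=o(\alpha)$. The order $\alpha$ is attained exactly when four moments exist and one cubic form vanishes.
\item For Student features with $p\in(2,4)$ degrees of freedom and Gaussian residuals, the smallest error over all constant stepsizes is of order $(\log n/n)^{p/2-1}$ (Theorem~\ref{th:student}). At $p=3$ this is the rate of \cite{SDKS}, logarithm included.
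\item The general lower bound needs two stepsizes. For one fixed distribution, $\rho(\alpha)$ is smaller than every power of $\alpha$ along a sequence $\alpha_j\to0$ (Theorem~\ref{th:exceptional}).
\end{itemize}

\textbf{Notations.} The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, and the total variation norm of a signed measure. We write $\mu(f)=\int f\,d\mu$ and $\E[\xi;A]=\E[\xi\mathbf 1_A]$. Unless stated otherwise, the constants $c,C>0$ depend only on $\mathcal D$ and may change from line to line. A subscript marks a further dependence. ``Small $\alpha$'' means $0<\alpha\le\alpha_0(\mathcal D)$, and $f\asymp g$ means $cg\le f\le Cg$.

\section{Literature review}

The proof in \cite{SDKS} linearizes the recursion and applies the inequality of Shao and Zhang \cite{SZ}, with $L^2$ bounds on the remainder. Other Gaussian approximation bounds for the constant-stepsize last iterate appear in \cite{WLLW,Wang,Haque,Seo,ZX}. In particular, Wang et al.\ \cite{Wang} treat additive noise with three moments in the Wasserstein-1 distance. Zhang and Xie \cite{ZX} reach $O(\sqrt\alpha)$ in the Wasserstein-2 distance for multiplicative Markovian noise. Examples in which the order $\sqrt\alpha$ is attained are known \cite{Wang,Haque,Seo,ZX}, and we do not claim that fact as new. Those lower bounds concern particular instances, whereas ours applies to every regression model with finite, non-degenerate $\Phi$ and $\Sigma_\eps$. Sharp rates for averaged iterates are studied in \cite{BNS,BMNS}.

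For unbounded features, Agrawalla, Balasubramanian and Ghosal \cite{ABG} prove Berry--Esseen bounds for linear functionals in growing dimension, with decreasing stepsizes and at least eight moments. Stationary laws of SGD can have heavy tails \cite{GSZ}. The closest work in this direction is by Li and Wu \cite{LW}, who obtain Gaussian limits for least-squares SGD whose stationary law has no moments. For independent Gaussian errors and dependent unbounded designs, they derive a sharp total variation expansion by conditioning on the design. We use the same conditioning in Theorem~\ref{th:student}. To our knowledge, none of these works gives necessary and sufficient conditions for a rate, or a bound of the correct order for all data distributions.

Our statements are modeled on the theory of normalized sums of i.i.d.\ scalar variables. There, Ibragimov \cite{Ibr} characterized polynomial rates. Two-sided truncated-moment bounds, valid up to an additive term $n^{-1/2}$, can be found in Rozovskii \cite{Roz} and Hall \cite{Hall}. The result for SGD differs in three ways: it contains a logarithmic moment, it has no additive $\sqrt\alpha$ even for lattice data, and it involves two stepsizes. That unequal weights can remove the lattice term is known for weighted sums \cite{KS}.

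Our upper bound is a telescoping argument of Lindeberg type. The lower bound starts from the stationarity equation applied to test functions, as in \cite{CMM}. Comparing $\alpha$ with $2\alpha$ is familiar from Richardson--Romberg extrapolation \cite{DDB}. We use it here to exclude cancellations.

\section{Exact accuracy of normal approximation}

We work under the following two conditions.

\begin{assum}\label{A1}
The pairs $(X_k,Y_k)$, $k\ge1$, are i.i.d.\ with law $\mathcal D$.
\end{assum}

\begin{assum}\label{A2}
The variable $R=(\|X\|^2+\|\eps\|^2)^{1/2}$ has a finite second moment, $\E\eps=0$, and both $\Phi$ and $\Sigma_\eps$ are positive definite. We set $a=\lambda_{\min}(\Phi)$.
\end{assum}

Under A\ref{A2} the matrix $\Sigma$ is positive definite. A third condition is used only to obtain the lower bound at a single stepsize.

\begin{assum}\label{A3}
The residual $r=Y-X^\top\ts$ satisfies $\E[r^2\mid X]=\sigma^2$ and $\E[r^4\mid X]\le C$ almost surely, for constants $\sigma$ and $C$.
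\end{assum}

\begin{remark}
If $\theta_0=\ts$, then $\E\|\alpha X_2X_2^\top Z_1\|^2=\alpha^3\E[\|X\|^2X^\top\Sigma_\eps X]$. Thus $Z_2$ already has infinite variance when $\E\|X\|^4=\infty$, and mean-square bounds on the iterates are not available under A\ref{A2}.
\end{remark}

\subsection{One step from the Gaussian law}

The rescaled error satisfies $Z_k=T_k(Z_{k-1})$, where the $T_k$ are independent copies of the affine map
\[
T(x)=(I-B)x+b,\qquad B=\alpha XX^\top,\qquad b=-\sqrt\alpha\,\eps .
\]
Let $P$ be the transition kernel. Put $\Gamma_{j:k}=(I-B_k)\cdots(I-B_j)$, with $\Gamma_{j:k}=I$ for $j>k$. We measure the size of a step by
\[
s=\sqrt\alpha R=(\|B\|+\|b\|^2)^{1/2},\qquad\text{and put}\qquad S=\{s\le1/2\}.
\]
We have $\E b=0$ and $\E s^2=\alpha\E R^2$, and $\|b\|\le 2s^2$ on $S^c$. Hence
\begin{equation}\label{eq:basic}
\PP(S^c)+\|\E[b;S]\|+\|\E[B;S]\|\le C\alpha .
\end{equation}

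\begin{proposition}\label{pr:stab}
Assume A\ref{A1} and A\ref{A2}. For small $\alpha$, the kernel $P$ has a unique invariant law $\pi$ with a finite first moment, and $\pi(\|\cdot\|)\le C$. Moreover $\rho(\alpha)=\dC(\pi,\gamma)$, and for every initial law $\mu$ and every $k\ge0$,
\begin{equation}\label{eq:mix}
\bigl|\dC(\mu P^k,\gamma)-\rho(\alpha)\bigr|\le C\bigl(1+\mu(\|\cdot\|)\bigr)^{1/2}e^{-a\alpha k/8}.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:stab}. To describe the rate, define three random homogeneous polynomials in $t\in\R^d$:
\[
q_1(t)=t^\top\eps,\qquad
q_2(t)=(t^\top\eps)^2-2\,t^\top XX^\top\Sigma t,\qquad
q_3(t)=(t^\top\eps)^3-6\,(t^\top\eps)\,t^\top XX^\top\Sigma t .
\]
The rate function is
\begin{equation}\label{eq:delta}
\delta(\alpha)=\frac1\alpha\E\log(1+\alpha^2R^4)+\sum_{j=1}^3\alpha^{j/2-1}m_j(\alpha),
\qquad m_j(\alpha)=\sup_{\|t\|=1}\bigl|\E[q_j(t);\,4\alpha R^2\le1]\bigr| .
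\end{equation}
For unit $t$ we have $|q_j(t)|\le CR^j$. The normal equations give $\E q_1=0$, and the Lyapunov equation gives $\E q_2=0$. Therefore
\begin{equation}\label{eq:m12}
\alpha^{-1/2}m_1(\alpha)+m_2(\alpha)\le C\,\E[R^2;S^c].
\end{equation}

\begin{lemma}\label{le:delta}
Under A\ref{A2}, $\delta(\alpha)\to0$ as $\alpha\to0$. For $\alpha\le1$, we have $\delta(\alpha)\ge c\alpha$ and $\delta(2\alpha)\le C\delta(\alpha)$.
\end{lemma}

\begin{proof}
By \eqref{eq:m12} and $\log(1+x^2)\le\min(x,x^2)$ for $x\ge0$, we have $\delta(\alpha)\le C\E[R^2\min(1,s)]$. This tends to zero by dominated convergence. Concavity gives $\log(1+\alpha^2R^4)\ge\alpha^2\log(1+R^4)$, hence $\delta(\alpha)\ge c\alpha$. The last claim follows from $\log(1+4x)\le4\log(1+x)$ and
\[
\alpha^{j/2}|m_j(2\alpha)-m_j(\alpha)|\le C\,\PP(8^{-1/2}<s\le1/2)\le C\,\E\log(1+s^4).\qedhere
\]
\end{proof}

Both halves of the main theorem use the signed measure $\nu=\gamma P-\gamma$, which records the failure of $\gamma$ to be invariant. Let $\varphi$ be the density of $\gamma$, let $\gamma_T$ be the image of $\gamma$ under $T$, and set
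\[
\bar q=\sum_{j=1}^3\frac{\alpha^{j/2}}{j!}\E[q_j;S],\qquad V(x)=\log(1+\|x\|^2).
\]
The three summands of $\bar q$ are homogeneous of different degrees. Any fixed norm of the polynomial $\bar q$ is therefore comparable to $\sum_j\alpha^{j/2}m_j(\alpha)$.

\begin{proposition}\label{pr:exp}
Under A\ref{A2}, the signed measure $\E[\gamma_T-\gamma;S]$ has a Lebesgue density $h$ with
\begin{equation}\label{eq:exp}
|h(x)-\bar q(\nabla)\varphi(x)|\le C\,\E[s^4;S]\,e^{-c\|x\|^2}.
\end{equation}
Moreover, $\int(1+V)\,d|\nu|\le C\alpha\delta(\alpha)$.
\end{proposition}

The next statement goes in the opposite direction: a small convex distance forces $\nu$ to be small on suitable test functions. The factor $\alpha$ in it is essential.

\begin{proposition}\label{pr:test}
Assume A\ref{A1} and A\ref{A2}, and let $\alpha$ be small. Let $\mathcal F$ consist of the functions $Q(x)e^{-x^\top Mx}$, where $Q$ is a polynomial and $M$ is positive definite. Then
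\begin{align}
\bigl|\E[(\pi-\gamma)(f\circ T-f);S]\bigr|&\le C_f\,\alpha\rho(\alpha), && f\in\mathcal F\cup\{V\},\label{eq:test1}\\
|\nu(f)|&\le C_f\,\alpha\rho(\alpha), && f\in\mathcal F.\label{eq:test2}
\end{align}
\end{proposition}

Propositions~\ref{pr:exp} and~\ref{pr:test} are proved in Appendix~\ref{app:exp}.

\subsection{Two-sided bound for the last iterate}

The main obstacle to a lower bound is that the contributions of small and large steps to $\nu$ may cancel. The following proposition, proved in Appendix~\ref{app:key}, rules out cancellation at $\alpha$ and $2\alpha$ simultaneously.

\begin{proposition}\label{pr:key}
Assume A\ref{A1} and A\ref{A2}. For small $\alpha$,
\[
\E\min(1,s^4)\le C\alpha\bigl(\rho(\alpha)+\rho(2\alpha)\bigr).
\]
If A\ref{A3} also holds, the term $\rho(2\alpha)$ can be omitted.
\end{proposition}

\begin{theorem}\label{th:main}
Assume A\ref{A1} and A\ref{A2}. There are $\alpha_0,c,C>0$, depending only on $\mathcal D$, such that for all $\alpha\le\alpha_0$,
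\begin{equation}\label{eq:main}
c\,\delta(\alpha)\le\rho(\alpha)+\rho(2\alpha)\le C\,\delta(\alpha).
\end{equation}
If A\ref{A3} also holds, then $c\,\delta(\alpha)\le\rho(\alpha)\le C\,\delta(\alpha)$. In both cases, for every $n$ and $\theta_0$,
\begin{equation}\label{eq:finite}
|\rho_n(\alpha)-\rho(\alpha)|\le C\Bigl(1+\frac{\|\theta_0-\ts\|}{\sqrt\alpha}\Bigr)^{1/2}e^{-a\alpha n/8}.
\end{equation}
\end{theorem}

\begin{proof}
Inequality \eqref{eq:finite} is a case of \eqref{eq:mix}. Write $\rho=\rho(\alpha)$ and $\delta=\delta(\alpha)$.

\emph{Step 1: the upper bound.} The measure $\nu$ has total mass zero. For convex $A$ and $\ell\ge1$, telescoping therefore gives
\begin{equation}\label{eq:tele}
\gamma P^\ell(A)-\gamma(A)=\sum_{k=0}^{\ell-1}\int\bigl(P^k(x,A)-\gamma(A)\bigr)\,\nu(dx).
\end{equation}
By \eqref{eq:mix} for a point mass, the integrand is bounded in absolute value by
\[
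\rho+\min\bigl\{1,\ C(1+\|x\|)^{1/2}e^{-a\alpha k/8}\bigr\}.
\]
The sum of these minima over $k\ge0$ is at most $C\alpha^{-1}(1+V(x))$. Proposition~\ref{pr:exp} now gives $\dC(\gamma P^\ell,\gamma)\le C\alpha\ell\delta\rho+C\delta$. By \eqref{eq:mix} with $\mu=\gamma$,
\[
\rho\le C\alpha\ell\delta\rho+C\delta+Ce^{-a\alpha\ell/8}.
\]
Take $\ell=\lceil8\log(1/\delta)/(a\alpha)\rceil$. Since $\delta\to0$, the coefficient of $\rho$ on the right is at most $1/2$ for small $\alpha$. Thus $\rho\le C\delta$. By Lemma~\ref{le:delta}, also $\rho(2\alpha)\le C\delta$.

\emph{Step 2: the polynomial terms.} Let $\bar\rho=\rho(\alpha)+\rho(2\alpha)$, or $\bar\rho=\rho(\alpha)$ if A\ref{A3} holds. For multi-indices $|\mathbf i|\le3$, let $f_{\mathbf i}(x)=x^{\mathbf i}e^{-\|x\|^2}$. The expression
\[
\max_{|\mathbf i|\le3}\Bigl|\int f_{\mathbf i}(x)\,q(\nabla)\varphi(x)\,dx\Bigr|
\]
is a norm on polynomials $q$ of degree at most three. Indeed, $q(\nabla)\varphi=Q\varphi$ for a polynomial $Q$ of degree at most three. If all the integrals vanish, then $\int Q^2e^{-\|x\|^2}\varphi\,dx=0$. Hence $Q=0$, and taking Fourier transforms gives $q=0$.

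The event $S^c$ contributes at most $C\PP(S^c)\le C\E\min(1,s^4)$ to $|\nu(f_{\mathbf i})|$. So \eqref{eq:exp}, \eqref{eq:test2} and Proposition~\ref{pr:key} yield
\begin{equation}\label{eq:poly}
\sum_{j=1}^3\alpha^{j/2}m_j(\alpha)\le C\alpha\rho+C\,\E\min(1,s^4)\le C\alpha\bar\rho .
\end{equation}

\emph{Step 3: the logarithmic term.} Proposition~\ref{pr:stab} gives $\pi(V)\le C$, and invariance gives $\E\,\pi(V\circ T)=\pi(V)$. Consequently
\begin{align}
\E[\pi(V\circ T);S^c]
&=\pi(V)\PP(S^c)-\E[\gamma(V\circ T-V);S]-\E[(\pi-\gamma)(V\circ T-V);S]\notag\\
&\le C\alpha\bar\rho .\label{eq:logupper}
\end{align}
Here the first term is bounded by Proposition~\ref{pr:key}. The second is bounded by that proposition, \eqref{eq:exp} and \eqref{eq:poly}. The third is bounded by \eqref{eq:test1}.

For a realization of $T$ with large $s$, consider the convex set $A_T=\{x:\|T(x)\|\le\sqrt s\}$. If $\|B\|\ge s^{3/4}$, projecting on $X$ shows that $A_T$ lies in a slab of width $2\sqrt s/(s^{3/4}-1)$. Otherwise $\|b\|\ge s/2$ and $\|I-B\|\le s^{3/4}$, so every point of $A_T$ has norm at least $(s/2-\sqrt s)s^{-3/4}$. In both cases $\gamma(A_T)\le1/4$ once $s\ge s_0$, where $s_0\ge1$ depends only on $\Sigma$.

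By Step 1 we may assume $\rho\le1/4$. For $s\ge s_0$ we then have $\pi(A_T)\le1/2$, and
\[
\pi(V\circ T)\ge\tfrac12\log(1+s)\ge\tfrac18\log(1+s^4).
\]
For $s<s_0$ we have $\log(1+s^4)\le C\min(1,s^4)$. Hence \eqref{eq:logupper} and Proposition~\ref{pr:key} give $\E\log(1+s^4)\le C\alpha\bar\rho$. Together with \eqref{eq:poly}, this is $\delta\le C\bar\rho$.
\end{proof}

\begin{corollary}\label{cor:iff}
Assume A\ref{A1} and A\ref{A2}. Then $\rho(\alpha)$ is not $o(\alpha)$ as $\alpha\to0$. For $0<\beta\le1$, the bound $\rho(\alpha)=O(\alpha^\beta)$ holds if and only if the following condition does:
\[
\begin{array}{ll}
0<\beta<1/2: & \PP(R>x)=O(x^{-2-2\beta});\\[2pt]
\beta=1/2: & \PP(R>x)=O(x^{-3})\ \text{ and }\ m_3(\alpha)=O(1);\\[2pt]
1/2<\beta<1: & \PP(R>x)=O(x^{-2-2\beta})\ \text{ and }\ \E q_3\equiv0;\\[2pt]
\beta=1: & \E R^4<\infty\ \text{ and }\ \E q_3\equiv0.
\end{array}
\]
In particular, if $\E\|X\|^3+\E\|\eps\|^3<\infty$, then $\rho(\alpha)=O(\sqrt\alpha)$, and the stepsize $\alpha_n=16\log n/(an)$ gives $\rho_n(\alpha_n)=O(\sqrt{\log n/n})$.
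\end{corollary}

\begin{proof}
The first claim follows from \eqref{eq:main} and $\delta(\alpha)\ge c\alpha$. Also by \eqref{eq:main}, $\rho(\alpha)=O(\alpha^\beta)$ is equivalent to $\delta(\alpha)=O(\alpha^\beta)$.

Let $\beta<1$. The tail condition is necessary because $\PP(R>\alpha^{-1/2})\log2\le\alpha\delta(\alpha)$. If it holds, then
\[
\E\log(1+s^4)=\int_0^\infty\frac{4x^3}{1+x^4}\,\PP(s>x)\,dx=O(\alpha^{1+\beta}),\qquad \E[R^2;S^c]=O(\alpha^\beta).
\]
For $\beta=1$, Fatou's lemma shows that $\E R^4<\infty$ is necessary, and this moment implies the same two estimates.

By \eqref{eq:m12}, the only remaining requirement is $m_3(\alpha)=O(\alpha^{\beta-1/2})$. For $\beta<1/2$ it follows from $\E[R^3;S]=O(\alpha^{\beta-1/2})$. For $\beta>1/2$ we have $\E[R^3;S^c]=O(\alpha^{\beta-1/2})$, so it is equivalent to $\E q_3\equiv0$. Finally, the right side of \eqref{eq:finite} is $O(1/n)$ at $\alpha=\alpha_n$.
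\end{proof}

\begin{corollary}\label{cor:classical}
Assume A\ref{A1} and A\ref{A2}. If $r$ is independent of $X$, $\E r=0$ and $\E r^4<\infty$, then \eqref{eq:classical} holds for small $\alpha$.
\end{corollary}

\begin{proof}
Condition A\ref{A3} holds, $\Sigma=\sigma^2I/2$, and $s^2=\|B\|(1+r^2)$. Let $\Lambda=\E\log(1+\|B\|^2)$. Jensen's inequality, applied conditionally on $X$, gives $\Lambda\le\E\log(1+s^4)\le C\Lambda$. Put $S_0=\{\|B\|\le1\}\supset S$. Replacing $S$ by $S_0$ changes $\alpha^{j/2}m_j(\alpha)$ by at most
\[
C\,\E[s^j;S_0\setminus S]\le C\,\E[s^4;S_0]\le C\Lambda .
\]
By independence, $\E[q_1;S_0]=\E[q_2;S_0]=0$ and $\E[q_3(t);S_0]=-\E r^3\,\E[(t^\top X)^3;S_0]$. So $\delta(\alpha)$ is comparable to the right side of \eqref{eq:classical}, and Theorem~\ref{th:main} applies.
\end{proof}

\paragraph{Discussion.}
The logarithm in \eqref{eq:delta} can be read as a recovery time: after a step of size $s\gg1$, the iterate needs about $\alpha^{-1}\log s$ steps to return to the bulk of $\gamma$. The terms $m_1$, $m_2$ and $m_3$ measure the errors in mean, covariance and skewness left by the small steps.

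No smoothness of $\mathcal D$ is needed for rates faster than $\sqrt\alpha$. If $\E R^4<\infty$ and $r$ is symmetric given $X$, then $\E q_3\equiv0$, so $\rho(\alpha)=O(\alpha)$ even for discrete data. Both simulation settings of \cite{SDKS} are of this kind, so their stationary error is $O(\alpha)$.

\section{Examples}

\subsection{The best stepsize for a known horizon}

Corollary~\ref{cor:iff} concerns small stepsizes in the stationary regime. The first example shows that its moment threshold persists at a finite horizon, whichever constant stepsize is used.

\begin{theorem}\label{th:student}
Let $p>2$, and let $X$ be spherically symmetric with $\PP(\|X\|>x)\asymp x^{-p}$ for $x\ge1$, for instance a Student vector with $p$ degrees of freedom. Let $r\sim\cN(0,2)$ be independent of $X$. Fix any $\theta_0\ne\ts$. Then, for large $n$ and with constants that may depend on $\theta_0$,
\[
\inf_{\alpha>0}\rho_n(\alpha)\asymp
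\begin{cases}
(\log n/n)^{p/2-1}, & 2<p<4,\\
(\log n)^2/n, & p=4,\\
\log n/n, & p>4.
\end{cases}
\]
\end{theorem}

\begin{proof}
Here $\Sigma=I$. Let $\psi(\alpha)$ equal $\alpha^{p/2-1}$, $\alpha\log(1/\alpha)$ and $\alpha$ in the three cases, so that the claimed order is $\psi(\log n/n)$. Integrating the tail of $\|X\|$ gives, for small $\alpha$,
\[
\E\min(1,\|B\|^2)\asymp\E\log(1+\|B\|^2)\asymp\alpha\psi(\alpha).
\]
The upper bound follows from Corollary~\ref{cor:classical} and \eqref{eq:finite} at $\alpha=16\log n/(an)$.

For the lower bound, write $\Gamma=\Gamma_{1:n}$. Given the features and $Z_0=z$, the law of $Z_n$ is $\cN(\Gamma z,\Lambda_n)$, where $\Lambda_0=0$ and $\Lambda_k=(I-B_k)\Lambda_{k-1}(I-B_k)+2B_k$. Since $(I-B)^2+2B=I+B^2$, induction gives
\begin{equation}\label{eq:H}
\Lambda_n+\Gamma\Gamma^\top=I+H,\qquad H=\sum_{k=1}^n\Gamma_{k+1:n}B_k^2\,\Gamma_{k+1:n}^\top .
\end{equation}
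Fix a small $\alpha_1\le\min(1/e,\|\theta_0-\ts\|^2/d)$, and let $c_0=1/(32\,\E\|X\|^2)$. We consider three ranges of $\alpha$.

\emph{(i) $\alpha\le c_0\log n/n$.} By Markov's inequality, $\sum_{k\le n}\|B_k\|\le\frac18\log n$ with probability at least $3/4$. Also $\PP(\max_{k\le n}\|B_k\|>1/2)\le Cn\alpha^{p/2}\to0$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, for large $n$ we have
\[
\|\Gamma Z_0\|\ge n^{-1/4}\alpha^{-1/2}\|\theta_0-\ts\|\ge n^{1/5}
\]
with probability at least $2/3$. The conditional law of $Z_n$ is symmetric about $\Gamma Z_0$. Hence $\PP(\|Z_n\|\ge n^{1/5})\ge1/3$, and $\rho_n(\alpha)\ge1/4$.

\emph{(ii) $c_0\log n/n\le\alpha\le\alpha_1$.} The function $f(x)=e^{-\|x\|^2/2}$ is an average of indicators of balls, so $\rho_n(\alpha)\ge2^{-d/2}-\E f(Z_n)$. For a start at $z$,
\[
\E f(Z_n)=\E\Bigl[\det(I+\Lambda_n)^{-1/2}\exp\bigl(-\tfrac12z^\top\Gamma^\top(I+\Lambda_n)^{-1}\Gamma z\bigr)\Bigr].
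\]
By spherical symmetry this equals $\phi(\|z\|^2)$ for a function $\phi$. The formula shows that $\phi$ is convex and non-increasing. Let $G\sim\cN(0,I)$. Since $\|Z_0\|^2\ge d$, Jensen's inequality gives
\[
\phi(\|Z_0\|^2)\le\phi(d)\le\E\phi(\|G\|^2)=\E\det(2I+H)^{-1/2}.
\]
The equality holds because, by \eqref{eq:H}, the chain started from an independent $G$ has conditional law $\cN(0,I+H)$. Since $\det(I+H/2)\ge1+\Tr H/2$, we get $\rho_n(\alpha)\ge c\,\E\min(1,\Tr H)$.

Let $E_k=\{\sum_{k<j\le n}\|B_j\|\le1/2\}$ and $J=\sum_{k=1}^n\min(1,\|B_k\|^2)\mathbf 1_{E_k}$. On $E_k$, all singular values of $\Gamma_{k+1:n}$ are at least $1/2$. Thus $\Tr H\ge J/4$. The first index $k$ for which $E_k$ holds contributes at most $1$ to $J$, and the later indices contribute at most $1/4$ in total. Therefore $\min(1,\Tr H)\ge J/4$.

The event $E_k$ is independent of $B_k$, and $\PP(E_k)\ge1/2$ when $(n-k)\alpha\E\|X\|^2\le1/4$. For large $n$ it follows that
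\[
\rho_n(\alpha)\ge c\min(n,1/\alpha)\,\alpha\psi(\alpha)=c\,\psi(\alpha)\ge c'\psi(\log n/n).
\]

\emph{(iii) $\alpha\ge\alpha_1$.} Changing the sign of the last residual preserves the law of the data and replaces $b_n$ by $-b_n$. Hence, for $x\ge1$,
\[
\PP(\|Z_n\|>x)\ge\tfrac12\PP(\|b_n\|>x)\ge\tfrac12\PP(\sqrt{\alpha_1}\,|r|\,\|X\|>x)\ge cx^{-p}.
\]
For a sufficiently large fixed $x$, the right side is at least twice the corresponding Gaussian tail. So $\rho_n(\alpha)\ge c$.
\end{proof}

\subsection{Exceptional stepsizes}

The second example shows that $\rho(2\alpha)$ cannot be removed from the lower bound in \eqref{eq:main}.

\begin{theorem}\label{th:exceptional}
There are a law $\mathcal D$ with $d=1$ satisfying A\ref{A2} and a sequence $\alpha_j\to0$ such that
\[
\rho(\alpha_j)\le\exp(-\alpha_j^{-1/6}),\qquad \rho(2\alpha_j)\ge c\,\alpha_j .
\]
\end{theorem}

\begin{proof}
We take $\ts=0$ and $\gamma=\cN(0,1)$. An observation $(x,y)$ acts by $z\mapsto(1-\alpha x^2)z+\sqrt\alpha\,xy$. If $x=\alpha^{-1/2}$, it resets the chain to $y$. We will choose rare resets that cancel the effect of all other observations.

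Call a finite positive measure $\mu$ on $[1,\infty)\times\R$ \emph{balanced} if it has compact support, is invariant under $y\mapsto-y$, and satisfies $\int x^2(y^2-2)\,d\mu=0$. For any finite positive $\mu$, put
\[
\nu_\alpha[\mu]=\int\Bigl(\cN\bigl(\sqrt\alpha\,xy,(1-\alpha x^2)^2\bigr)-\gamma\Bigr)\,\mu(dx,dy).
\]
This is additive in $\mu$, has total mass zero, and satisfies $\|\nu_\alpha[\mu]\|\le2\|\mu\|$.

Fix a balanced $\mu$, and let $\alpha$ be small in terms of $\mu$. Then $\nu_\alpha[\mu]$ has an even density $g$ with respect to $\gamma$. With $\tau=\sqrt\alpha$, the Gaussian law in the integrand has $\gamma$-density
\[
\frac1{1-\tau^2x^2}\exp\Bigl(\frac{z^2}2-\frac{(z-\tau xy)^2}{2(1-\tau^2x^2)^2}\Bigr).
\]
This is a smooth function of $(\tau,\tau z,x,y)$ for small $\tau$. On the support of $\mu$, its fourth derivative in $\tau$ is therefore at most $C_\mu(1+z^4)$ when $|\tau z|\le1$. By \eqref{eq:taylor} below, its Taylor terms of orders $j=1,2,3$ are linear in $q_j$, and they integrate to zero because $\mu$ is balanced. Hence $|g(z)|\le C_\mu\alpha^2(1+z^4)$ for $|z|\le\alpha^{-1/2}$.

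Set $L=\alpha^{-1/10}$ and $\kappa=\alpha^{3/2}$. For small $\alpha$ we have $|g|\le\kappa$ on $[-L,L]$. Define
\[
\chi=(\kappa-g)\mathbf 1_{[-L,L]}\,\gamma,\qquad\text{so that}\qquad 0\le\chi\le2\kappa\gamma .
\]
Let $\mu'$ be the product of the unit mass at $x=\alpha^{-1/2}$ and the measure $\chi$ in $y$. Then $\nu_\alpha[\mu']=\chi-\|\chi\|\gamma$, and
\[
\nu_\alpha[\mu+\mu']=(g-\kappa)\mathbf 1_{\{|z|>L\}}\,\gamma+(\kappa-\|\chi\|)\gamma .
\]
The total mass is zero, so the norm of this measure is at most $2\int_{|z|>L}|g-\kappa|\,d\gamma$. This is at most $C_\mu e^{-L^2/8}$, because the Gaussian laws in $\nu_\alpha[\mu]$ have variances at most $1$ and means in $[-L/2,L/2]$.

It remains to restore balance. We have $\int x^2(1+y^2)\,d\mu'\le4\sqrt\alpha$, so $\eta=\int x^2(y^2-2)\,d\mu'$ satisfies $|\eta|\le8\sqrt\alpha$. Let $\mu''$ divide the mass $|\eta|e^{-2L^2}$ equally between the two points $(e^{L^2},\pm\sqrt{2-\operatorname{sign}\eta})$. Then $\tilde\mu=\mu+\mu'+\mu''$ is balanced. For all sufficiently small $\alpha$,
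\begin{equation}\label{eq:step}
\|\nu_\alpha[\tilde\mu]\|\le e^{-L^2/9},\qquad \int(1+x^2+x^2y^2)\,d(\tilde\mu-\mu)\le72\sqrt\alpha .
\end{equation}

Start from the uniform law on $(1,\pm\sqrt2)$ and repeat this construction with stepsizes $\alpha_j$. Write $L_j=\alpha_j^{-1/10}$. Choose each stepsize small enough for \eqref{eq:step} and so that $\sqrt{\alpha_{j+1}}\le\min(\sqrt{\alpha_j}/2,\,e^{-L_j^2})$. The measures increase to a finite measure of mass at least one. Let $\mathcal D$ be its normalization. By \eqref{eq:step} and balance, $\mathcal D$ satisfies A\ref{A2} with $\ts=0$ and $\Sigma=1$.

The mass added after stage $j$ is at most $144e^{-L_j^2}$. So $\|\nu\|\le Ce^{-L_j^2/9}$ at the stepsize $\alpha_j$. By \eqref{eq:tele} and \eqref{eq:mix},
\[
\rho(\alpha_j)\le\ell\|\nu\|+Ce^{-a\alpha_j\ell/8}.
\]
Taking $\ell=\lceil\alpha_j^{-2}\rceil$ and discarding finitely many $j$ proves the first inequality. The second then follows from \eqref{eq:main} and Lemma~\ref{le:delta}.
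\end{proof}

\section{Conclusion}

In fixed dimension, the accuracy of the Gaussian approximation for constant-stepsize least-squares SGD is governed by the functional $\delta(\alpha)$. Three moments of the features and the gradient noise give the rate $\sqrt\alpha$. Four moments and the condition $\E q_3\equiv0$ give the rate $\alpha$, which cannot be improved except along exceptional stepsizes. Our constants depend on the data distribution, so these results do not sharpen the explicit dependence on $d$ in \cite{SDKS}. Open directions include analogues of \eqref{eq:main} for dependent observations and for Gaussian laws whose covariance may vary with $\alpha$.

\appendix

\section{One-step expansions}\label{app:exp}

\begin{proof}[Proof of Proposition~\ref{pr:exp}]
Fix a realization in $S$, and write $B=s^2B_0$ and $b=sb_0$ with $\|B_0\|,\|b_0\|\le1$. For $0\le\tau\le1/2$, let $\varphi_\tau$ be the density of
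\[
\cN\bigl(\tau b_0,\ (I-\tau^2B_0)\Sigma(I-\tau^2B_0)\bigr).
\]
The mean and covariance are polynomials in $\tau$ with bounded coefficients, and the covariance lies between $cI$ and $CI$. Hence $|\partial_\tau^4\varphi_\tau(x)|\le Ce^{-c\|x\|^2}$. The characteristic function of $\varphi_\tau$ is
\[
e^{-t^\top\Sigma t/2}\exp\bigl(i\tau\,t^\top b_0+\tau^2\,t^\top B_0\Sigma t-\tfrac12\tau^4\,t^\top B_0\Sigma B_0t\bigr).
\]
Expand the second factor in powers of $\tau$ and put $\tau=s$. The terms of orders one, two and three are
\[
i\,t^\top b,\qquad -\tfrac12(t^\top b)^2+t^\top B\Sigma t,\qquad -\tfrac i6(t^\top b)^3+i\,(t^\top b)\,t^\top B\Sigma t .
\]
They equal $\alpha^{j/2}q_j(-it)/j!$ for $j=1,2,3$. The density of $\gamma_T$ is $\varphi_s$, so Taylor's formula gives
\begin{equation}\label{eq:taylor}
\Bigl|\varphi_s(x)-\varphi(x)-\sum_{j=1}^3\frac{\alpha^{j/2}}{j!}q_j(\nabla)\varphi(x)\Bigr|\le Cs^4e^{-c\|x\|^2}.
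\end{equation}
Taking the expectation over $S$ proves \eqref{eq:exp}. It follows that $\int(1+V)|h|\,dx\le C\alpha\delta(\alpha)$.

On $S^c$, Jensen's inequality gives $\gamma_T(V)\le\log(1+C(1+s^4))$. Since $s>1/2$ there, we have $(\gamma_T+\gamma)(1+V)\le C\log(1+s^4)$. The expectation of the right side is at most $C\alpha\delta(\alpha)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:test}]
Let $\mathcal A$ be the linear span of finite products of Borel functions $g:\R^d\to[0,1]$ whose superlevel sets $\{g>t\}$ are convex. For such functions,
\[
g_1\cdots g_k=\int_{[0,1]^k}\mathbf 1\{g_1>t_1,\dots,g_k>t_k\}\,dt .
\]
Intersections and affine preimages of convex sets are convex. So for every $g\in\mathcal A$ and every affine map $F:\R^d\to\R^d$,
\begin{equation}\label{eq:alg}
|(\pi-\gamma)(g\circ F)|\le C_g\,\rho(\alpha),
\end{equation}
where $C_g$ does not depend on $F$.

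For positive definite $M$, the functions $e^{-x^\top Mx}$ and $(\pm x_i)_+e^{-x^\top Mx}$ are bounded and log-concave. Splitting the Gaussian factor among the variables of a monomial shows that $\mathcal F\subset\mathcal A$. Next, let $N(x)=(1+\|x\|^2)^{1/2}$. Since $N$ is convex, $1/N$ and $(\pm x_i)_+/N$ have convex superlevel sets. Thus $\mathcal A$ contains every polynomial in $1/N,x_1/N,\dots,x_d/N$. We have $\partial_iV=2x_i/N^2$ and $\partial_{ij}V=2\cdot\mathbf 1_{\{i=j\}}/N^2-4x_ix_j/N^4$. Hence, for every $f\in\mathcal F\cup\{V\}$,
\begin{equation}\label{eq:adm}
x^{\mathbf i}\,\partial^{\mathbf j}f\in\mathcal A\qquad\text{whenever } 1\le|\mathbf j|\le2\text{ and }|\mathbf i|\le|\mathbf j| .
\end{equation}

Put $F_\tau(x)=x+\tau(b-Bx)$. By Taylor's formula,
\[
f(T(x))-f(x)=\nabla f(x)^\top(b-Bx)+\int_0^1(1-\tau)\,(b-Bx)^\top\nabla^2f(F_\tau(x))\,(b-Bx)\,d\tau .
\]
By \eqref{eq:basic}, the expectation over $S$ of the first term is a linear combination of the functions \eqref{eq:adm} with coefficients $O(\alpha)$. For the second term, set $y=F_\tau(x)$. On $S$ we have $\|B\|\le1/4$ and
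\[
b-Bx=(I-\tau B)^{-1}(b-By).
\]
As a function of $y$, the integrand is thus a linear combination of the functions \eqref{eq:adm} with coefficients $O(s^2)$. Now \eqref{eq:alg} and $\E s^2\le C\alpha$ give \eqref{eq:test1}.

For $f\in\mathcal F$, invariance of $\pi$ gives $\nu(f)=-\E[(\pi-\gamma)(f\circ T-f)]$. By \eqref{eq:alg} and \eqref{eq:basic}, the event $S^c$ contributes at most $C_f\alpha\rho(\alpha)$. This proves \eqref{eq:test2}.
\end{proof}

\section{Proof of Proposition~\ref{pr:key}}\label{app:key}

We construct test functions whose one-step expectations are explicit, and combine them to obtain a quantity of one sign.

\paragraph{Test functions.}
For $0<v\le1/(2\|\Sigma\|)$ and $\omega\sim\cN(0,vI)$, let
\[
f_v(x)=\E_\omega\exp\bigl(i\,\omega^\top x+\tfrac12\omega^\top\Sigma\omega\bigr).
\]
This is a constant multiple of $\exp(-\frac12x^\top(v^{-1}I-\Sigma)^{-1}x)$. So $f_v\in\mathcal F$, and $\gamma(f_v)=1$ by Fubini's theorem.

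For $\lambda\in[1,2]$, the update with stepsize $\lambda\alpha$ is $T^{(\lambda)}(x)=(I-\lambda B)x+\sqrt\lambda\,b$. Put
\[
D_\lambda=\lambda^{-1}\bigl((I-\lambda B)\Sigma(I-\lambda B)-\Sigma\bigr)=\lambda B\Sigma B-B\Sigma-\Sigma B\succeq-\Sigma .
\]
Gaussian integration gives
\begin{align*}
K_{\lambda,v}:=\gamma(f_{v/\lambda}\circ T^{(\lambda)})
&=\E_\omega\exp\bigl(i\,\omega^\top b-\tfrac12\omega^\top D_\lambda\omega\bigr)\\
&=\det(I+vD_\lambda)^{-1/2}\exp\bigl(-\tfrac v2\,b^\top(I+vD_\lambda)^{-1}b\bigr).
\end{align*}
Since $I+vD_\lambda\succeq I/2$, we have $0<K_{\lambda,v}\le2^{d/2}$. By \eqref{eq:test2} at the stepsize $\lambda\alpha$,
\begin{equation}\label{eq:EK}
|\E K_{\lambda,v}-1|\le C_v\,\alpha\rho(\lambda\alpha),\qquad\lambda\in\{1,2\}.
\end{equation}

Let $0<u\le\min\{1,1/(4\|\Sigma\|)\}$, and set
\[
w=u(\|b\|^2+\|B\|^2),\qquad W=\min(1,w),\qquad U=\min(1,u\|B\|^2).
\]
In the rest of this appendix, constants without the subscript $u$ do not depend on $u$.

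\begin{lemma}\label{le:point}
For every realization of $(B,b)$, with constants depending only on $\Sigma$,
\begin{align}
1-2K_{1,u}+K_{1,2u}&\ge cW^2-CuU,\label{eq:I}\\
K_{1,u}-K_{2,u}&\ge cU-CW^2.\label{eq:II}
\end{align}
\end{lemma}

\begin{proof}
Let $\zeta=u\min(1,\|B\|)$, so that $\zeta\le1$ and $\zeta^2\le uU$. Let $x_1\ge\dots\ge x_d$ be the eigenvalues of $uD_1$. We have $D_1\succeq-\Sigma$, $D_1\succeq-2\|\Sigma\|\|B\|I$, and $\lambda_{\max}(D_1)\ge\lambda_{\min}(\Sigma)\|B\|^2-2\|\Sigma\|\|B\|$. These imply
\[
x_d\ge-\min(1/4,\,C\zeta),\qquad x_1\ge cu\|B\|^2-C\zeta .
\]
Put $y=u\,b^\top(I+uD_1)^{-1}b$. Then $u\|b\|^2/(1+x_1)\le y\le2w$. Using $e^y\ge1+y$, we get
\[
K_{1,u}=e^{-y/2}\prod_{i=1}^d(1+x_i)^{-1/2}
\le(1+C\zeta)\bigl(1+x_1+u\|b\|^2\bigr)^{-1/2}
\le(1+cw)^{-1/2}+C\zeta .
\]
The last step uses that $x\mapsto(1+x)^{-1/2}$ is decreasing, bounded and Lipschitz on $[-1/4,\infty)$. Thus $1-K_{1,u}\ge cW-C\zeta$, and
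\begin{equation}\label{eq:square}
(1-K_{1,u})^2\ge cW^2-C\zeta^2 .
\end{equation}
Next, $0<1+2x_i\le(1+x_i)^2$ and $(1+2x_i)^{-1}\le(1+C\zeta)(1+x_i)^{-1}$ for every $i$. Therefore
\[
K_{1,2u}\ge K_{1,u}^2e^{-C\zeta y}\ge K_{1,u}^2-C\zeta\,ye^{-y}\ge K_{1,u}^2-C\zeta W .
\]
It follows that $1-2K_{1,u}+K_{1,2u}\ge(1-K_{1,u})^2-C\zeta W$. Now \eqref{eq:square}, Young's inequality and $\zeta^2\le uU$ give \eqref{eq:I}.

If $w>1$, then $W=1$, and \eqref{eq:II} holds for large $C$ because $K_{2,u}\le2^{d/2}$. Let $w\le1$. Then $u\|B\|^2\le1$ and $u\|B\|\le1$. For $\lambda\in[1,2]$, the matrix $M=(I+uD_\lambda)^{-1}$ therefore lies between $cI$ and $2I$, and $K_{\lambda,u}\ge c$. Since $\partial_\lambda D_\lambda=B\Sigma B$,
\[
-\partial_\lambda K_{\lambda,u}
=\tfrac12K_{\lambda,u}\Bigl(u\Tr(MB\Sigma B)-u^2\,b^\top MB\Sigma BMb\Bigr)\ge cU-CW^2 .
\]
Integrating over $[1,2]$ proves \eqref{eq:II}.
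\end{proof}

\paragraph{The general case.}
Let $\bar\rho=\rho(\alpha)+\rho(2\alpha)$. Taking expectations in Lemma~\ref{le:point} and using \eqref{eq:EK} gives
\begin{equation}\label{eq:system}
\E W^2\le C_u\,\alpha\rho(\alpha)+C_*u\,\E U,\qquad
\E U\le C_u\,\alpha\bar\rho+C_*\,\E W^2,
\end{equation}
where $C_*$ does not depend on $u$. Fix $u$ with $C_*^2u\le1/2$. Substituting one inequality into the other gives $\E[U+W^2]\le C_u\alpha\bar\rho$. Since $s^4\le2\|B\|^2+2\|b\|^4$, we have $\min(1,s^4)\le C_u(U+W^2)$. This proves the first claim.

\paragraph{The case of A\ref{A3}.}
It suffices to prove the second inequality in \eqref{eq:system} with $\rho(\alpha)$ in place of $\bar\rho$, for all small $u$. Here $\Sigma=\sigma^2I/2$, the vector $b$ is parallel to $X$, and $\|b\|^2=r^2\|B\|$. Hence
\[
K_{1,u}=(1+x)^{-1/2}\exp\Bigl(-\frac z{2(1+x)}\Bigr),\qquad
x=u\sigma^2\bigl(\tfrac12\|B\|^2-\|B\|\bigr),\quad z=ur^2\|B\| .
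\]
This function of $(x,z)$ has bounded second derivatives on $[-1/4,\infty)\times[0,\infty)$. So
\[
1-K_{1,u}\ge\tfrac12(x+z)-C(x^2+z^2).
\]
On the event $\{u\|B\|^2\le1\}$ we have $u^2\|B\|^2=uU$. There, A\ref{A3} gives $\E[x+z\mid X]=\sigma^2U/2$ and $\E[x^2+z^2\mid X]\le C(U^2+uU)$. Off this event, $U=1$ and $K_{1,u}\le2^{d/2}$. In both cases
\[
\E[1-K_{1,u}\mid X]\ge(\sigma^2/4-Cu)\,U-CU^2 .
\]
Take $u$ small enough that $Cu\le\sigma^2/8$. Since $U\le W$, taking expectations and using \eqref{eq:EK} with $\lambda=1$ gives the required inequality. \qed

\section{Stability of the recursion under second moments}\label{app:stab}

\begin{proof}[Proof of Proposition~\ref{pr:stab}]
Let $v$ be a unit vector. If $\|B\|\le1$, then $B^2\preceq B$, so $\|(I-B)v\|\le1-v^\top Bv/2$. In every case, $\|(I-B)v\|\le1+\|B\|\le1-v^\top Bv/2+\frac32\|B\|$. For small $\alpha$ this gives
\[
\E\|(I-B)v\|\le1-\frac{a\alpha}2+\frac{3\alpha}2\,\E[\|X\|^2;\,\alpha\|X\|^2>1]\le1-\frac{a\alpha}4 .
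\]
By independence,
\begin{equation}\label{eq:contr}
\E\|\Gamma_{1:k}x\|\le e^{-a\alpha k/4}\|x\|,\qquad x\in\R^d .
\end{equation}
Thus $P$ is a strict contraction in the Wasserstein-1 distance, and it has a unique invariant law $\pi$ with a finite first moment.

To bound that moment, let $N(x)=(1+\|x\|^2)^{1/2}$. On $S$, concavity of the square root gives
\[
N(T(x))-N(x)\le\frac{\|T(x)\|^2-\|x\|^2}{2N(x)}\le\frac{-x^\top Bx+2x^\top b+2s^3\|x\|+s^2}{2N(x)} .
\]
For small $\alpha$ we have $\E[B;S]\succeq a\alpha I/2$. By \eqref{eq:basic} and $\E s^2\le C\alpha$, the expectation of the right side over $S$ is at most $-a\alpha N(x)/4+C\alpha$. On $S^c$,
\[
N(T(x))-N(x)\le\|B\|\|x\|+\|b\|\le3s^2N(x),
\]
and $\E[s^2;S^c]=o(\alpha)$. Hence $PN\le(1-a\alpha/8)N+C\alpha$ for small $\alpha$. Integrating against $\pi$ gives $\pi(N)\le C$.

For a convex set $A$ and $\eta>0$, let $A^\eta=\{x:\operatorname{dist}(x,A)\le\eta\}$. Let $A^{-\eta}$ be the set of points whose closed $\eta$-ball lies in the interior of $A$. Both sets are convex. The Gaussian perimeter bound \cite{Ball,Bentkus} states that the standard Gaussian measure of $A^\eta\setminus A^{-\eta}$ is at most an absolute constant times $d^{1/4}\eta$. After a linear change of variables, $\gamma(A^\eta\setminus A^{-\eta})\le C\eta$. For random vectors $\xi,\xi'$ on a common space, it follows that
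\[
\bigl|\dC(\mathrm{Law}(\xi),\gamma)-\dC(\mathrm{Law}(\xi'),\gamma)\bigr|
\le\inf_{\eta>0}\bigl\{C\eta+\PP(\|\xi-\xi'\|>\eta)\bigr\}\le C\bigl(\E\|\xi-\xi'\|\bigr)^{1/2}.
\]
Apply this at time $k$ to two chains started from $\mu$ and $\pi$ and driven by the same observations. By \eqref{eq:contr}, their expected distance is at most $(\mu(\|\cdot\|)+C)e^{-a\alpha k/4}$. This proves \eqref{eq:mix} with $\dC(\pi,\gamma)$ in place of $\rho(\alpha)$. Letting $k\to\infty$ shows that the limit $\rho(\alpha)$ exists, does not depend on $\theta_0$, and equals $\dC(\pi,\gamma)$.
\end{proof}

\end{document}
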